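# Who Should Share a Manager? Mixed Volumes and the Formation of Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager attends to one of $n\ge2$ workers per period and earns the product of their outputs, which are bounded and nonnegative. Her optimal schedule is known. We ask which workers should be given to the same manager. We show that the value of an optimally managed team is, up to normalization, the mixed volume of $n$ convex bodies, one for each worker. We then divide a continuum of workers into teams so as to maximize total value. If initial outputs are positive and the workers' initial scheduling index has a density, almost no team is homogeneous. Nevertheless, in any population, random matching within suitably chosen tiers secures at least a fraction arbitrarily close to $(1-1/n)^{n-1}>1/e$ of the optimum. This constant is sharp. We give applications to on-the-job training and supervision.

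## 1 Introduction

A workshop has more apprentices than its foremen can watch. Each foreman instructs one apprentice at a time while the others carry on with the skills they have, and a product sells only if everyone does his part. Eliaz, Fershtman and Frug (2021, 2024; henceforth EFF) study the foreman's problem and show that an index policy solves it. The owner of the workshop faces an earlier question: how should the apprentices be divided among the foremen?

If attention played no role, the answer would be that of Kremer (1993): when outputs multiply, equals should work with equals. Scarce attention pulls the other way, because two workers who need instruction equally urgently delay each other. Weighing these forces requires knowing how the value of a dynamic program depends on the $n$ Markov chains that enter it. The indices alone do not determine this value.

Our first result supplies the missing description. We associate with each worker a convex region in the plane, his *profile*. Rotating it produces a solid in $\mathbb R^n$, and the value of a team is a constant times the mixed volume of its members' solids (Theorem 1). The inequalities of convex geometry thereby become statements about teams. For example, a team is worth at least the geometric mean of the values of the homogeneous teams formed by copying its members (Theorem 2).

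We then assign a continuum of workers to teams of size $n$. Among workers with positive initial outputs, the initial indices of those who are teamed only with their equals form a set of Hausdorff dimension at most $1/2$, and this bound is attained (Theorem 3). If initial outputs are positive and the index has a density, Kremer's prediction therefore fails for almost every team.

Sorting by a single number nevertheless remains approximately right. Grade each worker by the value of his team in an optimal assignment, and match at random within narrow grades. As the grades become fine, at least the fraction $(1-1/n)^{n-1}$ of total value survives, however many traits distinguish the workers. No system of grades guarantees more (Theorem 4).

We solve two applications exactly.

*On-the-job training.* Workers are trained in pairs and differ only in how quickly they learn. For suitable uniform populations, each is paired with a partner at a fixed, positive distance in learning ability.

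*Supervision.* Workers succeed for sure when watched, and with fixed probabilities otherwise. Every manager receives one of the least reliable workers, and the rest are perfectly sorted.

Section 2 discusses earlier work. Section 3 computes the value of a team. Section 4 studies assignments and presents the applications, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Related literature

Our scheduling model is EFF's model of complementary tasks. An index theorem for multiplicative payoffs goes back to Nash (1980). Glazebrook (1993) characterizes Nash's indices through retirement rewards and penalties; in our language, such retirement problems give the support function of the profile. Crosbie and Glazebrook (2000) work with the reciprocal of Nash's index, as we do.

When passive outputs equal one, the model is the classical bandit. Our integral formula then reduces to that of Whittle (1980), whose method of verifying the Bellman equation we adapt. Weber (1992) shows that the classical value is submodular in the set of arms. Our proof recovers the known index theorem as a by-product. What is new, to our knowledge, is the identification of the value as a mixed volume and the results on team formation.

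Kremer and Maskin (1996) show that asymmetric roles can overturn the segregation predicted by Kremer (1993); see also Legros and Newman (2002). The kink that drives their result also drives Theorem 3, but here it arises from the manager's schedule. Chade and Eeckhout (2018) obtain diverse teams from information aggregation. Pass (2012) bounds the dimension of optimal assignments for smooth surplus functions, whereas our bound comes from a failure of smoothness.

Theorem 4 resembles the correlation gap for monotone submodular functions (Agrawal et al., 2012), but team values here need not be submodular. The factor $(1-1/n)^{n-1}$ also appears, as one step of an induction, in the mixed-volume bounds of Gurvits (2009).

The geometry we use is classical (Schneider, 2014). Brauner et al. (2025) parametrize bodies of revolution in essentially the way we do.

## 3 The value of a team

A *worker* $A$ consists of a measurable state space, a transition kernel, an initial state, and bounded measurable functions $u,v\ge0$ of the state. A manager with discount factor $\delta\in(0,1)$ leads $n\ge2$ workers. In period $t$ she attends to one of them, $i_t$. He produces $u$, and his state moves according to his kernel. Each of the others produces $v$ and remains in his state. The value of the team is

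$$V(A_1,\dots,A_n)=\sup\;(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^t\,u_{i_t}(x_{i_t,t})\prod_{j\ne i_t}v_j(x_{j,t}),$$

where the supremum is over attention policies. In this section, idleness can be allowed by counting a fictitious worker with $u=v=1$ among the $n$. We write $A^k$ for $k$ independent copies of $A$.

### 3.1 The mixed-volume formula

Let $x^{+t}$ be a worker's state after $t$ periods of attention, starting from $x$. For a stopping time $\tau\in\{0,1,\dots,\infty\}$ of this chain, put

$$c(x,\tau)=(1-\delta)\,\mathbb E\sum_{t<\tau}\delta^tu(x^{+t}),\qquad w(x,\tau)=\mathbb E\big[\delta^\tau v(x^{+\tau})\big],$$

where the last integrand is zero when $\tau=\infty$.

**Definition 1.** The worker's *profile* $K(x)$ is the closed convex hull of the origin and the points $(c(x,\tau),w(x,\tau))$. His *index* is

$$\sigma(x)=\inf\{r\in\mathbb R:\ w(x,\tau)\le v(x)+r\,c(x,\tau)\text{ for all }\tau\}\in[-\infty,\infty].$$

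When no state is mentioned, the initial state is meant.

The stopping time $\tau=\infty$ maximizes $c$ and gives $w=0$. Hence

$$K=\{(c,w):0\le c\le\bar c,\ 0\le w\le f(c)\}$$

for a continuous concave function $f\ge0$. We call any set of this form a profile. When $u(x)>0$, the index is the initial slope of $f$. It is positive exactly when the state is *augmenting* in EFF's sense, and it equals $\pm1/((1-\delta)J)$, where $J$ is their index.

Three features of a profile will matter:

- its *height* $m=\max f$;
- the length $\ell$ of the interval on which $f=m$;
- for $\lambda\ne0$, the largest $w$-coordinate $g(\lambda)$ among the points of $K$ that maximize $\operatorname{sgn}(\lambda)\,c+|\lambda|\,w$.

Rotating $K$ about the horizontal axis gives the convex solid

$$S(K)=\{(c,z)\in\mathbb R\times\mathbb R^{n-1}:(c,|z|)\in K\}.$$

We use two classical facts about nonempty compact convex sets $S_1,\dots,S_N\subset\mathbb R^n$ (Schneider, 2014, Sections 5.1 and 7.1). First, for $t_1,\dots,t_N\ge0$,

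$$\operatorname{Vol}\Big(\sum_kt_kS_k\Big)=\sum_{k_1,\dots,k_n}t_{k_1}\cdots t_{k_n}\operatorname{MV}(S_{k_1},\dots,S_{k_n}),\tag{1}$$

where the *mixed volume* $\operatorname{MV}$ is symmetric and continuous in the Hausdorff metric. Second, the $n$th root of (1) is concave in $t$. This is the Brunn–Minkowski inequality. Let $\omega_{n-1}$ be the volume of the unit ball of $\mathbb R^{n-1}$.

**Theorem 1.** *If workers $A_1,\dots,A_n$ have profiles $K_1,\dots,K_n$, then*

$$V(A_1,\dots,A_n)=\frac n{\omega_{n-1}}\operatorname{MV}\big(S(K_1),\dots,S(K_n)\big).\tag{2}$$

*Equivalently,*

$$V(A_1,\dots,A_n)=\sum_i\ell_i\prod_{j\ne i}m_j+\int_{-\infty}^\infty\Big(\prod_im_i-\prod_ig_i(\lambda)\Big)d\lambda.\tag{3}$$

In particular, $V(A^n)=n\int_0^{\bar c}f(c)^{n-1}dc$. For a pair,

$$V(A,B)=\operatorname{area}(K_A+K_B)-\operatorname{area}(K_A)-\operatorname{area}(K_B).$$

For intuition, think of each edge of a polygonal profile as a spell of attention. The index policy arranges the spells of all workers in decreasing order of slope. Minkowski addition arranges the edges in the same way.

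Every polygonal profile belongs to some worker. If its upper boundary has vertices $(c_0,w_0),\dots,(c_k,w_k)$, let the state pass deterministically through $0,\dots,k$ and then to an absorbing state with no output. Set $v(t)=\delta^{-t}w_t$ and $(1-\delta)u(t)=\delta^{-t}(c_{t+1}-c_t)$, where $c_{k+1}=c_k$.

### 3.2 The gain from diversity

For a worker of positive height, write $\psi=g/m$.

**Theorem 2.**

*(i) If all heights are positive, then*

$$V(A_1,\dots,A_n)=\Big(\prod_im_i\Big)\Big(\frac1n\sum_i\frac{V(A_i^n)}{m_i^n}+D\Big),\qquad D=\int\Big(\frac1n\sum_i\psi_i^n-\prod_i\psi_i\Big)d\lambda\ge0.\tag{4}$$

*(ii) Every team satisfies $V(A_1,\dots,A_n)^n\ge\prod_iV(A_i^n)$. If the right side is positive, equality holds exactly when the profiles are dilates of one another.*

*(iii) For any workers $B_1,\dots,B_N$ and fixed teammates $C_3,\dots,C_n$, the matrix $[V(B_j,B_k,C_3,\dots,C_n)]_{j,k}$ is negative semidefinite on $\{z:\sum_kz_km_{B_k}=0\}$. It therefore has at most one positive eigenvalue.*

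Given Theorem 1, the inequality in (ii) and the eigenvalue bound in (iii) are consequences of the Alexandrov–Fenchel inequality. The explicit formulas add that height is the only reason to put similar workers together. When heights are equal, a mixed team is worth at least the arithmetic mean of the corresponding homogeneous teams.

This explains the contrast with EFF's model of substitutes, in which outputs are added. By the reformulation behind Proposition 1 of EFF (2021), the value of such a team is $\sum_iv_i(x_{i,0})$ plus the value of a classical bandit. After a common shift of rewards, that bandit is our model with $v\equiv1$, in which every height equals one. With substitutes, therefore, mixing is always weakly better than segregation.

## 4 The formation of teams

By Theorem 1 we may identify a worker with his profile. Let $\mathcal K$ be the set of profiles contained in a fixed square. It is compact in the Hausdorff metric, and (2) defines $V$ as a continuous function on $\mathcal K^n$.

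A *population* is a Borel probability measure $\pi$ on $\mathcal K$. An *assignment* is a Borel probability measure $\gamma$ on $\mathcal K^n$ whose marginals average to $\pi$. Its *output* is $\int V\,d\gamma$. Optimal assignments exist by compactness. A team is *homogeneous* if its members have the same profile, and *segregation* is the assignment in which all teams are homogeneous.

### 4.1 Optimal and nearly optimal assignments

**Definition 2.** A profile $K$ is *self-matched* under $\gamma$ if $(K,\dots,K)$ lies in the support of $\gamma$. It is *regular* if it belongs to a worker with $u>0$ and $v>0$ in his initial state.

**Theorem 3.**

*(i) Under an optimal assignment, two self-matched profiles whose homogeneous teams have the same positive value coincide.*

*(ii) Under an optimal assignment, the indices of the regular self-matched profiles form a set of Hausdorff dimension at most $1/2$. In particular, if almost all workers are regular and the distribution of the index has a density, almost no team is homogeneous.*

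*(iii) For every $n$ there is a population of regular workers for which segregation is optimal and the self-matched indices form a set of dimension exactly $1/2$.*

To see why, exchange two workers between nearby homogeneous teams. The loss that Kremer identifies is quadratic in the difference between the teams. But each manager can now begin with the worker whose index is higher, and this gain is at least proportional to the difference between the indices. Indices of self-matched workers can therefore differ only quadratically, which accounts for the exponent $1/2$. In Kremer's model, $u=v$ is constant for each worker and every index equals $-1$, so the gain is absent.

We next ask how much can be achieved without designing teams individually.

**Definition 3.** Random matching of a population $\nu$ yields $R(\nu)=\int V\,d\nu^{\otimes n}$. A *tiered assignment* splits the population into at most countably many tiers, $\pi=\sum_k\alpha_k\nu_k$, and matches at random within each. Its output is $\sum_k\alpha_kR(\nu_k)$.

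Let $\theta_n=(1-1/n)^{n-1}$. This decreases from $1/2$ to $1/e$.

**Theorem 4.**

*(i) Every assignment $\gamma$ of a population $\pi$ satisfies*

$$R(\pi)\ge\theta_n\Big(\int V^{1/n}d\gamma\Big)^n.\tag{5}$$

*(ii) Fix $\varepsilon>0$ and an optimal assignment. For $k\in\mathbb Z$, let tier $k$ consist of the members of teams with value in $[(1+\varepsilon)^k,(1+\varepsilon)^{k+1})$. Put the members of teams with value zero in one further tier. The resulting tiered assignment yields at least $\theta_n/(1+\varepsilon)$ times the optimal output.*

*(iii) There is a population with two profiles whose optimal output is $1$, in which segregation yields $0$ and no tiered assignment yields more than $\theta_n$.*

The proof has two steps. Drawing $n$ times, with replacement, from the members of one team preserves at least the fraction $\theta_n$ of its value. Pooling teams of equal value then preserves this guarantee. The reason is that $R(\nu)$ is proportional to the volume of the population's average solid, so the Brunn–Minkowski inequality applies.

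Unlike the scheduling index, the tiers must depend on the population. Suppose that pooling workers with equal values of some fixed score always secured a fraction $\eta>0$ of the optimum. Consider workers with a single state, described by $(u,v)$. If a share $1/n$ are of type $(1,0)$ and the rest are of type $(r,r)$, the optimum is at least $r^{n-1}$, while segregation yields at most $r^n$. All types $(r,r)$ with $0<r<\eta$ must therefore have the score of $(1,0)$. Now take a population of two such types, with a share $p$ of $(r,r)$ and the rest of $(r',r')$. As $r'\to0$, pooling yields $p^nr^n$, while the optimum is at least $pr^n$. For small $p$ this is a contradiction.

### 4.2 Applications

#### 4.2.1 On-the-job training

Let $n=2$. A worker succeeds with probability $u=v=p\in(0,1)$ until he is trained, and with probability one afterwards. Each period of attention completes his training with a probability that varies across workers. Measure his ability by $\alpha=\mathbb E\,\delta^T\in(0,\delta]$, where $T$ is his training time.

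**Claim 1.** *Suppose $\alpha$ is uniform on an interval whose length is a positive integer multiple of $p$. An assignment is optimal if and only if abilities differ by exactly $p/2$ in almost every team.*

*Proof.* The upper boundary of the profile has vertices $(0,p)$, $(p(1-\alpha),\alpha)$ and $(p(1-\alpha)+\alpha,0)$. Theorem 1 gives

$$V(\alpha,\alpha')=p^2+(1-p)\big(p\max\{\alpha,\alpha'\}+\alpha\alpha'\big),$$

which is the payoff from training the abler worker first. With $d=|\alpha-\alpha'|$,

$$V(\alpha,\alpha')-\tfrac12V(\alpha,\alpha)-\tfrac12V(\alpha',\alpha')=\tfrac12(1-p)\,d\,(p-d).$$

The subtracted terms have the same total expectation under all assignments, and the right side is uniquely maximized at $d=p/2$. This distance is feasible for everyone: cut the interval into blocks of length $p$ and translate the lower half of each block onto its upper half. ∎

#### 4.2.2 Supervision

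Let $n$ be arbitrary. A worker succeeds for sure when supervised, and with a fixed probability $v\in(0,1)$ otherwise. Suppose the distribution of $v$ has no atoms.

**Claim 2.** *An assignment is optimal if and only if almost every team consists of one worker from the least reliable $1/n$ of the population and $n-1$ equally reliable workers from the remainder.*

*Proof.* The manager supervises her least reliable worker, so the team's value is the product of the other $n-1$ probabilities. This is at most the average of $v^{n-1}$ over those workers, with equality only if they are equally reliable. The unsupervised workers make up a share $1-1/n$ of the population. Their average of $v^{n-1}$ is largest exactly when they are the most reliable such share. The stated assignments are precisely those that attain both bounds. ∎

## 5 Concluding remarks

The index that tells a manager what to do next is the initial slope of a convex set. The whole set determines what a worker contributes to a team, and it does so through a mixed volume. This description gives sharp limits both on perfect sorting and on the loss from random matching within tiers.

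Our assignment results concern a continuum of workers and a fixed team size. We do not know whether the constant in Theorem 4 survives when finitely many teams are reshuffled without replacement.

## Appendix

Write $h_K(a,b)=\max_K(ac+bw)$. Let $[c^-,c^+]$ be the interval on which $f=m$, so that $\ell=c^+-c^-$. Throughout, $s$ denotes a sign $\pm1$. Let $M(K_1,\dots,K_n)$ be the right side of (2).

**Lemma 1.**

*(a) For $\rho\ge0$,*

$$h_K(s,\rho)=s\,c^s+m\rho+\int_\rho^\infty\big(m-g(s\lambda)\big)d\lambda.\tag{6}$$

*(b) $M$ equals the right side of (3), and $0\le M\le\sum_i\bar c_i\prod_{j\ne i}m_j$.*

*(c) Fix $i$. Let $L=\sum_{j\ne i}\ell_j\prod_{k\ne i,j}m_k$, and let $\mu^s$ be the measure on $[0,\infty)$ with $\mu^s[0,\rho]=\prod_{j\ne i}g_j(s\rho)$ for $\rho>0$. Both measures have mass $\prod_{j\ne i}m_j$, we have $\mu^-\{0\}=\prod_{j\ne i}f_j(0)$, and*

$$M=L\,h_{K_i}(0,1)+\sum_s\int h_{K_i}(s,\rho)\,\mu^s(d\rho).\tag{7}$$

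**Proof.** (a) The function $\rho\mapsto h_K(s,\rho)$ is convex, with right derivative $g(s\rho)$. This derivative is nondecreasing and right-continuous, and it tends to $m$ as $\rho\to\infty$. For $s=-1$ it tends to $f(0)$ as $\rho\downarrow0$. By compactness,

$$h_K(s,\rho)-m\rho=\max_K\{sc-\rho(m-w)\}\longrightarrow s\,c^s\quad\text{as }\rho\to\infty.$$

This gives (6). Setting $\rho=0$ yields

$$c^-=\int_{-\infty}^0(m-g)\,d\lambda,\qquad\bar c=\ell+\int_{-\infty}^\infty(m-g)\,d\lambda.\tag{8}$$

(b) The function $f$ is absolutely continuous, strictly increasing on $I^-=(0,c^-)$, and strictly decreasing on $I^+=(c^+,\bar c)$. Up to a null set, the part of $I^s$ where $\rho|f'|<1$ is the part where $f$ lies between $g(s\rho)$ and $m$. Hence

$$m^n-g(s\rho)^n=\int_{I^s}nf^{n-1}|f'|\,\mathbf 1\{\rho|f'|<1\}\,dc.$$

Integrate over $\rho>0$, sum over $s$, and add the contribution of $[c^-,c^+]$. This gives

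$$\frac n{\omega_{n-1}}\operatorname{Vol}S(K)=n\int_0^{\bar c}f^{n-1}dc=n\ell m^{n-1}+\int(m^n-g^n)\,d\lambda.\tag{9}$$

Profiles are closed under nonnegative Minkowski combinations. The map $S$ is linear under such combinations, because the support function of $S(K)$ at $(a,\zeta)$ is $h_K(a,|\zeta|)$. So are $m$, $\ell$ and $g(\lambda)$, because a face of a sum is the sum of the corresponding faces.

Apply (9) to $\sum_it_iK_i$ and compare coefficients of $t_1\cdots t_n$ using (1). This shows that $M$ is the right side of (3). Convergence of the integrals in this expansion, and the stated bound, follow from (8) and

$$0\le\prod_im_i-\prod_ig_i\le\sum_i(m_i-g_i)\prod_{j\ne i}m_j.$$

(c) The statements about $\mu^s$ follow from the properties of $g$ noted in (a). By Tonelli's theorem and (6),

$$\begin{aligned}\int_0^\infty\Big(\prod_jm_j-\prod_jg_j(s\lambda)\Big)d\lambda&=\int\Big[m_i\rho+\int_\rho^\infty\big(m_i-g_i(s\lambda)\big)d\lambda\Big]\mu^s(d\rho)\\&=\int\big[h_{K_i}(s,\rho)-s\,c_i^s\big]\mu^s(d\rho).\end{aligned}$$

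Summed over $s$, the terms $-s\,c_i^s$ contribute $-\ell_i\prod_{j\ne i}m_j$. This cancels the $i$th term of the sum in (3). The other terms of that sum add up to $Lm_i=L\,h_{K_i}(0,1)$. ∎

**Proof of Theorem 1.** Regard $M$ as a function of the states $(x_1,\dots,x_n)$. Let $P_i$ denote expectation over one transition of worker $i$.

For $b\ge0$ we have $h_i(a,b):=h_{K_i(x_i)}(a,b)=\sup_\tau(ac+bw)$, since $\tau=0$ already gives $bv_i\ge0$. This is a discounted stopping problem with bounded payoffs. Its value is therefore measurable in the state and satisfies

$$h_i(a,b)=\max\{b\,v_i,\ a(1-\delta)u_i+\delta P_ih_i(a,b)\}.$$

The second entry is the supremum over $\tau\ge1$, and that supremum is attained. Define

$$d(a,b)=h_i(a,b)-a(1-\delta)u_i-\delta P_ih_i(a,b)\ge0.$$

Then $d(1,0)=0$. Since $h_i(-1,0)=0$ in every state, $d(-1,0)=(1-\delta)u_i$. Moreover,

$$d(a,b)=0\quad\text{if }b>0\text{ and }a+b\sigma_i\ge0.\tag{10}$$

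Indeed, for each $r<\sigma_i$ some $\tau\ge1$ has $w>v_i+rc$, and hence $ac+bw>bv_i+(a+br)c$. Letting $r\uparrow-a/b$ shows that the supremum over $\tau\ge1$ is at least $bv_i$.

The function $M$ is bounded by Lemma 1(b), and it is measurable because the support functions are. It thus suffices to verify the Bellman equation. That is, we show that

$$\Delta_i=M-\delta P_iM-(1-\delta)u_i\prod_{j\ne i}v_j$$

is nonnegative for every $i$ and zero for some $i$.

In (7), $L$ and $\mu^\pm$ do not depend on $x_i$. Apply $1-\delta P_i$ to (7). The terms $s(1-\delta)u_i$ cancel, because $\mu^+$ and $\mu^-$ have equal mass. Separating the atoms at zero, we obtain

$$\Delta_i=L\,d(0,1)+\sum_s\int_{(0,\infty)}d(s,\rho)\,\mu^s(d\rho)+(1-\delta)u_i\Big(\prod_{j\ne i}f_j(0)-\prod_{j\ne i}v_j\Big).\tag{11}$$

Every term is nonnegative, since $(0,v_j)\in K_j$.

Now let $i$ have the highest index, $\sigma$. There are three cases.

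*Case 1: $\sigma=-\infty$.* Taking $\tau=\infty$ in Definition 1 shows that every $\bar c_j$ is zero. Hence $M=0$ by Lemma 1(b), and so $\Delta_i\le0$.

*Case 2: $\sigma=+\infty$.* Then $u_i=0$, for otherwise $c\ge(1-\delta)u_i>0$ for all $\tau\ge1$ and the index would be finite. So the last term of (11) vanishes. The others vanish by (10).

*Case 3: $\sigma$ is finite.* Each $K_j$ contains $(0,v_j)$ and lies in the half-plane $w\le v_j+\sigma c$. Thus $f_j(0)=v_j$, and the last term of (11) vanishes.

Furthermore, if $b>0$ and $a+b\sigma<0$, then $(0,v_j)$ is the unique maximizer of $ac+bw$ on $K_j$. Therefore $g_j(s\rho)=v_j$ on the open interval $\{\rho>0:s+\rho\sigma<0\}$, and $\mu^s$ gives this interval no mass. At all other $\rho>0$ we have $d(s,\rho)=0$ by (10). So both integrals in (11) vanish.

Finally, if $\sigma\ge0$ then $d(0,1)=0$. If $\sigma<0$, uniqueness of the maximizer for $(a,b)=(0,1)$ gives $\ell_j=0$ for all $j$, so $L=0$.

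In every case $\Delta_i=0$. Hence $V=M$, which is (2), and (3) follows from Lemma 1(b). ∎

**Proof of Theorem 2.** (i) By (3),

$$\frac{V(A_1,\dots,A_n)}{\prod_im_i}=\sum_i\frac{\ell_i}{m_i}+\int\Big(1-\prod_i\psi_i\Big)d\lambda,\qquad\frac{V(A_i^n)}{m_i^n}=\frac{n\ell_i}{m_i}+\int(1-\psi_i^n)\,d\lambda.\tag{12}$$

Subtracting the average of the second identity from the first gives (4). The AM–GM inequality gives $D\ge0$.

(ii) We may assume that every $V(A_i^n)$ is positive, so that all heights are positive. Apply AM–GM to the average in (4) to obtain the inequality.

Equality requires that the $\psi_i$ agree almost everywhere and that the numbers $V(A_i^n)/m_i^n$ agree. By (12), the ratios $\ell_i/m_i$ then agree. By (8) and (6), the profiles $K_i/m_i$ have the same support function in all directions $(s,\rho)$ with $\rho\ge0$, so they coincide. The converse follows because mixed volume is homogeneous in each argument.

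(iii) Suppose $\sum_kz_km_{B_k}=0$ and substitute (3) into the quadratic form. All terms that contain this sum as a factor vanish, leaving

$$-\int\Big(\sum_kz_kg_{B_k}(\lambda)\Big)^2\prod_{j=3}^ng_{C_j}(\lambda)\,d\lambda\le0.\qquad∎$$

This proof uses only (3), so Theorem 2 holds for all profiles in $\mathcal K$.

**Proof of Theorem 3.** Let $A$ and $B$ be self-matched under an optimal $\gamma$, with $a=V(A^n)>0$ and $b=V(B^n)>0$. Then

$$V(A,B^{n-1})+V(B,A^{n-1})\le a+b.\tag{13}$$

Otherwise, by continuity, exchanging first members would raise the total value of any two teams drawn from small neighborhoods of $A^n$ and $B^n$. Both neighborhoods have positive $\gamma$-mass. Performing the exchange on equal small masses of each would preserve the population and raise output.

(i) If $a=b$, each term on the left of (13) is at least $a$ by Theorem 2(ii), so both equal $a$. The profiles are then dilates of one another. Since $a=b$, they coincide.

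(ii) Let $D_1$ and $D_2$ be the values of $D$ for the two teams on the left of (13). By (4) and AM–GM,

$$V(A,B^{n-1})\ge a^{1/n}b^{1-1/n}+m_Am_B^{n-1}D_1,$$

and symmetrically for the other team. We also have

$$D_1+D_2=\int(\psi_A-\psi_B)(\psi_A^{n-1}-\psi_B^{n-1})\,d\lambda\ge\int|\psi_A-\psi_B|^n\,d\lambda.$$

Since $a^{1/n}b^{1-1/n}+b^{1/n}a^{1-1/n}\ge2\sqrt{ab}$, inequality (13) implies

$$\min\{m_A,m_B\}^n\int|\psi_A-\psi_B|^n\,d\lambda\le(\sqrt a-\sqrt b)^2.\tag{14}$$

Now consider a regular worker with initial outputs $u,v>0$. His homogeneous team has positive value and his index $\sigma$ is finite. Apply (10) in the direction $(-\sigma,1)$. Since the supremum over $\tau\ge1$ is attained, some such $\tau$ gives a point $(c^*,v+\sigma c^*)$ with $c^*\ge(1-\delta)u>0$. His profile thus begins with an edge of slope $\sigma$.

Suppose $\sigma\ne0$ and put $\lambda^*=-1/\sigma$. For $\lambda$ of the same sign as $\lambda^*$, the objective defining $g(\lambda)$ decreases along this edge if $\lambda>\lambda^*$ and increases along it if $\lambda<\lambda^*$. Hence, for such $\lambda$,

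$$g(\lambda)=v\ \text{ if }\lambda>\lambda^*,\qquad|g(\lambda)-v|\ge|\sigma|c^*\ \text{ if }\lambda<\lambda^*.\tag{15}$$

Cover the regular self-matched profiles with $\sigma\ne0$ by countably many classes. In each class the sign of $\sigma$ is fixed and, for some positive integer $N$,

$$m\ge1/N,\qquad|\sigma|c^*/m\ge2/N,\qquad v/m\text{ varies by at most }1/N.$$

If $A$ and $B$ belong to one class, (15) gives $|\psi_A-\psi_B|\ge1/N$ between $\lambda_A^*$ and $\lambda_B^*$. By (14),

$$|\lambda_A^*-\lambda_B^*|\le N^{2n}(\sqrt a-\sqrt b)^2.$$

The numbers $\sqrt{V(A^n)}$ lie in a bounded interval. Cutting it into $k$ equal parts covers the values of $\lambda^*$ in the class by $k$ sets of diameter $O(k^{-2})$. These values therefore form a set of dimension at most $1/2$. The bound is preserved by the locally Lipschitz map $\lambda^*\mapsto-1/\lambda^*$, by countable unions, and by adding the point $\sigma=0$.

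A set of dimension at most $1/2$ is Lebesgue null, and each marginal of $\gamma$ is at most $n\pi$. The last assertion of (ii) follows.

(iii) A worker with a single state and $u,v>0$ has the triangular profile with vertices $(0,0)$, $(0,v)$ and $(u,0)$. Describe him by $y=\log(uv^{n-1})$ and $r=\log(u/v)$. His index is $-e^{-r}$. With bars denoting team averages,

$$V=\Big(\prod_iv_i\Big)\max_i\frac{u_i}{v_i}=\exp\big(\bar y+\max_ir_i-\bar r\big).$$

Let $q_k=2^{-k}/(k(k+1))$. Generate the population from independent fair bits $\xi_1,\xi_2,\dots$ by

$$y=\sum_{k\ge1}\frac{\xi_k2^{-k}}k\in[0,1],\qquad r=\frac1{16n}\sum_{k\ge1}\xi_kq_k^2.$$

If two sequences first differ at position $k$, then $|y-y'|\ge2^{-k}/k-2^{-k}/(k+1)=q_k$. Since $q_{k+1}^2\le q_k^2/4$, we also have

$$\frac{q_k^2}{24n}\le|r-r'|\le\frac{q_k^2}{12n}.\tag{16}$$

Consider a team in which $y$ has range $Y\le1$. By (16), $\max_ir_i-\bar r\le Y^2/(12n)$. Using $e^z\ge1+z+z^2/3$ for $|z|\le1$ and $\sum_i(y_i-\bar y)^2\ge Y^2/2$, we obtain

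$$\frac1n\sum_ie^{y_i}\ge e^{\bar y}\Big(1+\frac{Y^2}{6n}\Big)\ge\exp\Big(\bar y+\frac{Y^2}{12n}\Big)\ge V.$$

The left side is the average value of the members' homogeneous teams, so segregation is optimal. Under segregation every profile in the construction is self-matched.

By (16), an interval shorter than $q_k^2/(24n)$ contains $r$ with probability at most $2^{-k}$. Thus for every $\beta<1/2$ there is a constant $C$ such that $\Pr(r\in I)\le C|I|^\beta$ for all intervals $I$. Any cover of the values of $r$ by intervals therefore has $\sum|I|^\beta\ge1/C$. So these values, and hence the indices, form a set of dimension at least $1/2$. Part (ii) gives equality. ∎

**Proof of Theorem 4.** (i) Both sides of (5) are weakly continuous in $\gamma$, so we may assume that $\gamma$ has finite support. For a finitely supported population $\nu$, (1) and (2) give

$$R(\nu)=\frac n{\omega_{n-1}}\operatorname{Vol}\Big(\sum_K\nu(K)\,S(K)\Big).$$

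Hence $R^{1/n}$ is concave, by the Brunn–Minkowski inequality.

Let $\nu_T$ be the empirical distribution of the members of a team $T$. By (9), with bars again denoting team averages,

$$R(\nu_T)=\sum_i\ell_i\,\bar m^{\,n-1}+\int(\bar m^{\,n}-\bar g^{\,n})\,d\lambda.\tag{17}$$

For $z\in\mathbb R_+^n$ and any $i$, AM–GM gives

$$\bar z^{\,n-1}\ge\Big(\frac1n\sum_{j\ne i}z_j\Big)^{n-1}\ge\theta_n\prod_{j\ne i}z_j.\tag{18}$$

Thus $\bar z^{\,n}-\theta_n\prod_jz_j$ is nondecreasing in each coordinate. Since $g_j\le m_j$,

$$\bar m^{\,n}-\bar g^{\,n}\ge\theta_n\Big(\prod_jm_j-\prod_jg_j\Big).$$

Apply this to the integral in (17), and apply (18) to the sum. Comparison with (3) gives $R(\nu_T)\ge\theta_nV(T)$. Since $\pi=\sum_T\gamma(T)\nu_T$, concavity yields

$$R(\pi)^{1/n}\ge\sum_T\gamma(T)R(\nu_T)^{1/n}\ge\theta_n^{1/n}\sum_T\gamma(T)V(T)^{1/n}.$$

(ii) Apply (5) to the optimal assignment conditioned on a tier $k$ of positive mass. Random matching within the tier yields at least $\theta_n(1+\varepsilon)^k$ per team, while the original teams yield less than $(1+\varepsilon)^{k+1}$. Summing over tiers, weighted by their masses, gives the claim.

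(iii) Take workers with a single state. Let a share $1/n$ have $(u,v)=(1,0)$ and the rest have $(u,v)=(0,1)$. A team is worth $1$ if it contains exactly one worker of the first kind, and $0$ otherwise. So the optimal output is $1$ and segregation yields $0$. A tier in which the first kind has share $p$ yields $np(1-p)^{n-1}\le\theta_n$. ∎

## References

Agrawal, S., Y. Ding, A. Saberi and Y. Ye (2012). Price of correlations in stochastic optimization. *Operations Research* 60, 150–162.

Brauner, L., G. C. Hofstätter and O. Ortega-Moreno (2025). Mixed Christoffel–Minkowski problems for bodies of revolution. arXiv:2508.09794.

Chade, H. and J. Eeckhout (2018). Matching information. *Theoretical Economics* 13, 377–414.

Crosbie, J. H. and K. D. Glazebrook (2000). Evaluating policies for generalized bandits via a notion of duality. *Journal of Applied Probability* 37, 540–546.

Eliaz, K., D. Fershtman and A. Frug (2021). On the optimal scheduling of attention. CEPR Discussion Paper 16364.

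Eliaz, K., D. Fershtman and A. Frug (2024). On optimal scheduling. *American Economic Journal: Microeconomics* 16(4), 475–522.

Glazebrook, K. D. (1993). Indices for families of competing Markov decision processes with influence. *Annals of Applied Probability* 3, 1013–1032.

Gurvits, L. (2009). A polynomial-time algorithm to approximate the mixed volume within a simply exponential factor. *Discrete & Computational Geometry* 41, 533–555.

Kremer, M. (1993). The O-ring theory of economic development. *Quarterly Journal of Economics* 108, 551–575.

Kremer, M. and E. Maskin (1996). Wage inequality and segregation by skill. NBER Working Paper 5718.

Legros, P. and A. F. Newman (2002). Monotone matching in perfect and imperfect worlds. *Review of Economic Studies* 69, 925–942.

Nash, P. (1980). A generalized bandit problem. *Journal of the Royal Statistical Society B* 42, 165–169.

Pass, B. (2012). On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calculus of Variations and Partial Differential Equations* 43, 529–536.

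Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2, 1024–1033.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42, 143–149.
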